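# Minimax Rates for Learning from Adaptively Curated Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), $N$ examples are split into $n$ disjoint bags of size $k$, and labels are seen only through bag averages. With random bags, the best known agnostic rate is $\sqrt{k/N}$. We determine the minimax rate when the learner forms the bags, using the instances and the averages it has already seen. Over classes of dual VC dimension $D\ge2$, it is, up to logarithmic factors,
$$N^{-1/2}+n^{-1/2}\max\left\{N^{-\frac1{2D}},\ (n^2N)^{-\frac1{4D+2}},\ n^{-\frac1D}\right\}.$$
In particular, every VC class can be learned at the fully supervised rate from bags of polynomial size. For $D\ge3$ the critical size is $N^{1/D}$, which is sharp already for halfspaces in $\mathbb R^D$. The optimal learner must be improper: rules that output a member of the class can be worse by a polynomial factor.

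## 1 Introduction

In LLP, a learner must predict individual labels after seeing only their averages over bags. The bag size $k$ is often set by a privacy requirement, so the basic question is how much accuracy a given $k$ costs. Li et al. (2024) studied this question for VC classes and random bags, and left the optimal dependence on $k$ open. Later work obtained the agnostic rate $\sqrt{k/N}$, at which a whole bag counts for about one labeled example.

A requirement that bags be large and disjoint does not force them to be random. Chen et al. (2023) and Javanmard et al. (2024) showed that *curated* bags help for additive and generalized linear models. We ask how much they can help with a general class and no assumptions on the distribution.

**Problem Formulation.** Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, and draw $N=nk$ examples i.i.d. from an unknown distribution on $\mathcal X\times\{\pm1\}$. The learner sees all the instances. It repeatedly selects a bag of at least $k$ unused examples and receives their average label. Finally it returns a classifier $\hat f$. We measure the excess risk
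$$\mathcal L(\hat f)-L^\star,\qquad \mathcal L(f)=\mathbb P[f(x)\ne y],\qquad L^\star=\inf_{f\in\mathcal F}\mathcal L(f).$$
This is the protocol of Javanmard et al. (2024). Our upper bounds use only bags of size exactly $k$. A rule is *proper* if it always returns a member of $\mathcal F$.

**Notation.** Let $d=\mathrm{VC}(\mathcal F)\ge1$. The dual VC dimension is the largest number of hypotheses on which points of $\mathcal X$ realize every sign pattern. Let $D\ge2$ be an integer upper bound on it. The dual VC dimension is less than $2^{d+1}$, and likewise $d<2^{D+1}$ (Assouad, 1983). For halfspaces in $\mathbb R^D$ it equals $D$. We write $C$ for absolute constants, put $\Lambda=d\log(8N)+\log(1/\delta)$, and define
$$\rho=\max\left\{N^{-1/D},\ (n^2N)^{-1/(2D+1)},\ n^{-2/D}\right\},\qquad \varepsilon_\star=\sqrt{\rho/n}.$$
Note that $\varepsilon_\star\ge1/n$.

### 1.1 Our Contributions

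**Supervised Rates from Large Bags (Section 2):** For every VC class, we give a rule whose excess risk is $C\sqrt{(d+\log(1/\delta))/N}$ plus $\varepsilon_\star$ times logarithmic factors. The first term is the optimal rate with all $N$ labels revealed. The second is of lower order until $k$ reaches a fixed power of $N$.

**Matching Lower Bounds (Section 3):** For every $D$, a single class shows that $\varepsilon_\star$ is unavoidable, up to logarithmic factors, for all $n$ and $k$. The bound applies to adaptive, randomized and improper rules.

**Failure of Proper Learning Rules (Section 3.1):** For halfspaces, every proper rule has excess risk at least about $n^{-1/2-1/(2D)}$, however it chooses its bags. In contrast, empirical risk minimization attains the worst-case agnostic rate in supervised learning.

For example, take halfspaces in $\mathbb R^3$ and $k=N^{1/3}$, and ignore logarithms. The rate known for random bags is $N^{-1/3}$. With curated bags, no proper rule beats $N^{-4/9}$, while our rule attains $N^{-1/2}$.

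### 1.2 Related Work

**Random Bags.** Busa-Fekete et al. (2023) and Li et al. (2024) analyze debiased losses. Busa-Fekete et al. (2025) and Applebaum et al. (2025) obtain the rate $\sqrt{k/N}$, stated for finite classes. The former also prove, for square loss, that a factor $k$ in the sample size is necessary.

**Curated Bags.** Chen et al. (2023) obtain lossless gradients for additive models by grouping examples with identical values of selected features. Javanmard et al. (2024) sort examples by a predicted response and propose doing so adaptively. Their guarantees, like those of Agarwal et al. (2024), concern well-specified linear and generalized linear models. These are the closest earlier works, and they do not give agnostic minimax rates.

**Techniques.** We use the CountSketch of Charikar et al. (2002) and the packing bound of Haussler (1995). Grouping points that few hypotheses separate comes from range searching (Chazelle and Welzl, 1989), and related decompositions appear in private range counting (Muthukrishnan and Nikolov, 2012). Turning a source of variance into a gain for an improper predictor has precedents in aggregation (Audibert, 2007) and abstention (Puchkin and Zhivotovskiy, 2021). Hiding a signal in Gaussian noise is standard in adaptive sparse recovery (Price and Woodruff, 2013). Our halfspace construction uses the Fourier method of discrepancy theory (see Matoušek, 1999).

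## 2 Adaptive Bagging by Sketching

A natural design fills each bag with instances on which most hypotheses agree. This resolves the instance space into only $n$ cells. To work with $m\gg n$ cells, we put many cells in each bag, with random signs, and decode the resulting sketch.

The difficulty is interference. Let $\theta_U=\mathbb E[y\mathbf 1_U(x)]$ be the signal in cell $U$. Each cell's signal acts as noise for the other cells in its bag, so the decoding variance grows with $\|\theta\|_2^2$. Our main observation is that a large $\|\theta\|_2$ is itself useful. The sketch then predicts labels well enough to produce a classifier that beats the best hypothesis in the class.

### 2.1 Main Result: Supervised Rates from Large Bags

**Theorem 1 (Excess Risk with Curated Bags).** *Fix $\mathcal F$, $n$, $k$ and $\delta\in(0,1)$. Each of the following bounds is achieved by a learning rule, for every distribution, with probability at least $1-\delta$:*
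$$\text{(a)}\quad \mathcal L(\hat f)\le L^\star+\Lambda^{C}\left(N^{-1/2}+\varepsilon_\star\right),$$
$$\text{(b)}\quad \mathcal L(\hat f)\le L^\star+C\sqrt{\frac{d+\log(1/\delta)}N}+\Lambda^{CdD}\,\varepsilon_\star.$$
*Both rules use $O(\log N)$ rounds of interaction.*

Bound (a) is polynomial in $d$, while (b) has the optimal leading term. The aggregation term has three regimes.

| Bag size | $\varepsilon_\star$ |
|---|---|
| $k\le N^{\frac{D-1}{2D}}$ | $n^{-1/2}N^{-1/(2D)}$ |
| $N^{\frac{D-1}{2D}}\le k\le N^{\frac{D+2}{2D+2}}$ | $n^{-1/2}(n^2N)^{-1/(4D+2)}$ |
| $k\ge N^{\frac{D+2}{2D+2}}$ | $n^{-1/2-1/D}$ |

We have $\varepsilon_\star\le N^{-1/2}$ exactly when $k\le N^{1/D}$ for $D\ge3$, and when $k\le N^{3/7}$ for $D=2$. For a fixed class and confidence, bags of any smaller polynomial order asymptotically cost at most a universal constant factor.

**Proof Sketch.** We maintain a set $V$ of hypotheses with excess risk $O(\Delta)$. Nets in the disagreement metric of $V$ give cells at every scale, and at least half of $V$ has small increments between consecutive scales. Sketching these cells yields one of two outcomes. Either we estimate the risks of that half to within roughly $N^{-1/2}+\sqrt{\Delta\varepsilon_\star}$, or we produce a predictor better than all of $V$.

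The term $\sqrt{\Delta\varepsilon_\star}$ has the form of an optimistic rate, with the excess risk $\Delta$ in place of $L^\star$. It lets us halve $\Delta$ repeatedly, until it reaches about $N^{-1/2}+\varepsilon_\star$. A final validation step handles either outcome. Appendix A contains the proof.

## 3 Lower Bounds

All three regimes are necessary.

**Theorem 2.** *For each $D\ge2$ there are a class of dual VC dimension at most $D$ and a constant $c_D>0$ with the following property. For all $n,k$ with $N\ge2$ and every learning rule, some distribution gives*
$$\mathcal L(\hat f)-L^\star\ge c_D\left(N^{-1/2}+\frac{\varepsilon_\star}{\log^6N}\right)$$
*with probability at least $1/4$. For $k\le N^{(D-1)/(2D)}$, the same holds for halfspaces in $\mathbb R^D$.*

We plant a weak signal on a random hyperplane. In the first regime, label noise hides it. In the other two, we add a random background that must hide the signal without being useful for prediction. In the second regime, label noise prevents the learner from exploiting this background. In the third, the $n$ bag averages contain too few bits to exploit it.

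### 3.1 Proper Learning Rules Are Suboptimal

A proper rule cannot exploit the background in our constructions at all, which allows a stronger bound.

**Theorem 3.** *Let $\mathcal F$ be the halfspaces in $\mathbb R^D$, with $D\ge2$ and $N\ge2$. For every proper rule, some distribution gives, with probability at least $1/4$,*
$$\mathcal L(\hat f)-L^\star\ge c_D\,n^{-1/2-1/(2D)}/\log^6N.$$

Thus proper rules lose the supervised rate once $k$ is polynomially larger than $N^{1/(D+1)}$. Both theorems are proved in Appendix B.

## 4 Discussion

Theorems 1 and 2 determine the worst-case cost of releasing labels in disjoint groups of size $k$, up to logarithmic factors, for each fixed $D\ge2$. Individual classes may be easier, and for halfspaces our bounds match only when $k\le N^{(D-1)/(2D)}$.

We do not know whether a single round of bagging can attain $\varepsilon_\star$, or what the optimal dependence on $L^\star$ is. Our rule also enumerates a finite cover of $\mathcal F$, so an implementation through an optimization oracle remains open.

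## A Proof of Theorem 1

### A.1 Notation and Preliminaries

For bounded $h$, put $R(h)=\mathbb E[yh(x)]$ and $\|h\|_\mu^2=\mathbb E h(x)^2$. Then $R$ is linear, and classifiers satisfy $\mathcal L(f)=(1-R(f))/2$. A *score* is a function with values in $[-1,1]$. Unmarked vector norms are Euclidean.

We write $a\lesssim b$ for $a\le\Lambda^Cb$. "With high probability" means with failure probability at most $e^{-C\Lambda}$, for a sufficiently large $C$. We use only $e^{O(\Lambda)}$ such events, so they hold simultaneously with probability at least $1-\delta/2$. Since $\varepsilon_\star\ge1/n$, we may assume that $n$ exceeds any fixed power of $\Lambda$.

Set $n_0=\lfloor n/(C\Lambda^5)\rfloor$ and $N_0=n_0k$. A *batch* consists of $N_0$ examples not previously inspected. Each batch has a reserve of $4N_0$ examples whose instances are never inspected. We use $O(\Lambda^5)$ batches, which fit in a small fraction of the sample.

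The learner attaches an independent uniform tag in $[0,1]$ to each instance. This lets it split any set into pieces of equal probability. A *cell* is a subset of the tagged space. A score that depends on the tag is averaged over it, which preserves $R$.

**Lemma 1 (Sums over Arbitrary Sets).** *Given $m$ disjoint sets of examples and $2km$ reserve examples, bags of size $k$ reveal the label sum of each set up to an additive error. Conditionally on the sets and their labels, the errors are independent and centered. Each has variance at most $2k$ and is sub-Gaussian with variance proxy $O(k)$.*

*Proof.* Cut each set into full bags and a remainder of size $r<k$. Complete the remainder with $k-r$ reserve examples. Query another bag of $k$ reserve examples, and subtract $1-r/k$ times its sum. The means of the reserve labels cancel, and Hoeffding's lemma gives the tail bound. ∎

### A.2 Sketching with Bags

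Fix disjoint cells $U$. Let $\theta_U=\mathbb E[y\mathbf 1_U]$, and let $Y_U$ be the label sum of a batch on $U$. Give each cell an independent uniform bucket $b(U)\in[n_0]$ and sign $\sigma_U$. Apply Lemma 1 to the $2n_0$ sets defined by bucket and sign, and take differences. This gives
$$Z_b=\sum_{b(U)=b}\sigma_UY_U+W_b,$$
where $W_b$ has conditional variance at most $4k$. The *sketch* is the vector $\hat\theta_U=\sigma_UZ_{b(U)}/N_0$.

**Lemma 2.** *Suppose there are at most $2N$ cells, each of mass at most $s\lesssim1/n$.*

1. *For each fixed vector $a$, we have $\mathbb E\langle a,\hat\theta-\theta\rangle^2\lesssim\|a\|^2\left(\|\theta\|^2/n+k/N^2\right)$.*
2. *With probability at least $0.9$, we have $\|\hat\theta\|_\infty\lesssim\|\theta\|/\sqrt n+\sqrt k/N+s$.*

*Moreover, a sketch that treats each example as its own cell estimates $R(r)$, for every fixed bounded $r$, with mean squared error $\lesssim\|r\|_\mu^2/n$.*

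*Proof.* Given the batch, $N_0\langle a,\hat\theta\rangle-\langle a,Y\rangle$ equals
$$\sum_{U\ne U'}a_UY_{U'}\sigma_U\sigma_{U'}\mathbf 1\{b(U)=b(U')\}+\sum_bW_b\sum_{b(U)=b}a_U\sigma_U.$$
This has mean zero and second moment at most
$$\|a\|^2\left(2\|Y\|^2/n_0+4k\right).\tag{1}$$
Also $\mathbb EY=N_0\theta$, $\mathbb E\|Y\|^2\le N_0^2\|\theta\|^2+N_0$, and $\mathrm{Var}\langle a,Y\rangle\le N_0s\|a\|^2$. These prove part 1, since $s/N_0\lesssim k/N^2$.

For part 2, the Markov and Chernoff inequalities give $\|Y\|^2\le C\,\mathbb E\|Y\|^2$ and $\|Y\|_\infty\le2N_0s+C\Lambda$ with probability at least $0.95$. Given the batch, $Z_b-W_b$ is a sum of independent centered terms with total variance $\|Y\|^2/n_0$. By Bernstein's inequality and Lemma 1, with high probability,
$$\max_b|Z_b|\lesssim\|Y\|/\sqrt{n_0}+\|Y\|_\infty+\sqrt k.$$

For the last claim, use (1) with $a_i=r(x_i)$ and $\|Y\|^2=N_0$, and add the sampling variance. The mean squared error is at most $7\|r\|_\mu^2/n_0$. ∎

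### A.3 Large Interference Gives a Better Predictor

**Lemma 3.** *Take cells as in Lemma 2, a score $\bar f$, a sign $\varsigma$, and $\beta\in(0,1]$, with $0\le\varsigma\bar f\le1-\beta$ on every cell. Put $t_0=s+\sqrt k/N$ and let $\Delta>0$. One batch yields a score $h$ such that either $R(h)\ge R(\bar f)+2\Delta$ with probability at least $1/2$, or*
$$\beta\|\theta\|^2\lesssim\Delta^2/n+\Delta t_0+t_0^2.\tag{2}$$

*Proof.* Select each cell independently with probability $\beta$, with indicator $I_U$. Let $\theta_I$ be the restriction of $\theta$ to the selected cells, and sketch only those cells. Put $\xi=\hat\theta/\|\hat\theta\|_\infty$, or $\xi=0$ if $\hat\theta=0$. On cell $U$, define
$$h=\bar f+\tfrac12\varsigma(\beta-I_U)+\tfrac12I_U\xi_U,$$
and set $h=\bar f$ elsewhere. The assumption on $\bar f$ ensures $|h|\le1$. Furthermore,
$$2\left(R(h)-R(\bar f)\right)=\varsigma\sum_U(\beta-I_U)\theta_U+\langle\theta_I,\xi\rangle.\tag{3}$$

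Let $Q=\beta\|\theta\|^2$ and $t=\sqrt{Q/n}+t_0$. Let $P$ be a sufficiently large fixed power of $\Lambda$, and suppose that
$$Q\ge(32Pt)^2+32Pt\Delta.\tag{4}$$
The variable $\|\theta_I\|^2$ has mean $Q$ and variance at most $s^2Q$. The first sum in (3) has mean zero and variance at most $Q$. So with probability at least $0.8$, we have $\|\theta_I\|^2\in[Q/2,2Q]$ and that sum is at most $4\sqrt Q$ in absolute value.

Given such a selection, Lemma 2 shows that with probability at least $0.8$,
$$\langle\theta_I,\hat\theta\rangle\ge Q/2-Pt\sqrt Q\ge Q/4,\qquad\|\hat\theta\|_\infty\le Pt.$$
Then (3) is at least $Q/(4Pt)-4\sqrt Q\ge Q/(8Pt)\ge4\Delta$, as required.

If (4) fails, then
$$Q\le CP^2(Q/n+t_0^2)+CP\Delta\left(\sqrt{Q/n}+t_0\right).$$
We may assume that $n$ is a large multiple of $P^2$. The AM–GM inequality then lets us absorb the terms containing $Q$ into the left side, giving (2). ∎

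### A.4 Estimating Half of a Class

**Lemma 4.** *Let $V\subseteq\mathcal F$ be nonempty with $\log|V|\le\Lambda$, let $\bar f$ be its average, and let $\Delta\ge\varepsilon_\star$. Using $O(\Lambda^3)$ batches, we can compute a map $\pi:\mathcal X\to\mathcal X$ with $O(\Lambda n_0)$ values, a set $V'\subseteq V$ with $|V'|\ge|V|/2$, numbers $\hat\Gamma(f)$, and $O(\Lambda^3)$ scores.*

*With high probability, $\|f-f\circ\pi\|_\mu^2\lesssim n^{-1/D}$ for all $f\in V'$, and at least one of the following holds:*

1. *Some score satisfies $R(h)\ge R(\bar f)+2\Delta$.*
2. *Every $f\in V'$ satisfies $|\hat\Gamma(f)-R(f-f\circ\pi)|\lesssim\sqrt{\Delta\varepsilon_\star}$.*

*Proof.* Let $\nu$ be uniform on $V$, and put $\mathrm{dist}(x,x')=\mathbb P_{f\sim\nu}[f(x)\ne f(x')]$.

**Step 1: Regions.** The function $w=1-|\bar f|$ is twice the probability of disagreeing with the majority vote. It is therefore either zero or at least $2/|V|$. Partition $\mathcal X$ by the sign $\varsigma$ of $\bar f$ and by the power of two $\beta$ with $\beta\le w<2\beta$. Use $\beta=0$ where $w=0$. There are $O(\Lambda)$ regions, each of diameter at most $2\beta$ in $\mathrm{dist}$.

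**Step 2: Scales.** Put $m_j=2^jn_0$ for $0\le j\le J=\lfloor\log_2k\rfloor$. By Fact 1 in Appendix C, each region contains a net $T_j$ of at most $m_j$ points with radius $17m_j^{-1/D}$.

Within each region, let $\pi_J(x)$ be a nearest point of $T_J$ to $x$. Let $\pi_{j-1}(x)$ be a nearest point of $T_{j-1}$ to $\pi_j(x)$, breaking ties in a fixed order. Set $\pi=\pi_0$. Then
$$f-f\circ\pi=(f-f\circ\pi_J)+\sum_{j=1}^J(f\circ\pi_j-f\circ\pi_{j-1}).\tag{5}$$

Let $\hat\mu$ be the empirical distribution of the instances in one new batch. For each region and each $m=m_j$, use tags to split each fiber $A$ of $\pi_j$ into $1+\lfloor m\hat\mu(A)\rfloor$ equal cells. This gives at most $2m$ cells. With high probability $\mathbb P(A)\le2\hat\mu(A)+C\Lambda/N_0$ for all fibers, so the cells have mass at most $s=C\Lambda/m$.

The $j$th increment in (5) is constant on these cells. Let $a^f$ be its vector of values. Each coordinate has $\nu$-mean square at most $C\min\{m^{-1/D},\beta\}$. Also, at every $x$, the triangle inequality gives
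$$\mathbb E_\nu\big(f(x)-f(\pi_j(x))\big)^2\lesssim m_j^{-1/D}.$$
Apply Markov's inequality to the $O(\Lambda^2)$ quantities $\|a^f\|^2$ and to the squared $\hat\mu$-norms of $f-f\circ\pi_J$ and $f-f\circ\pi$. This identifies a set $V'$, containing at least half of $V$, on which
$$\|a^f\|^2\lesssim m\min\{m^{-1/D},\beta\},\qquad\|f-f\circ\pi_J\|_{\hat\mu}^2\lesssim N^{-1/D},\qquad\|f-f\circ\pi\|_{\hat\mu}^2\lesssim n^{-1/D}.$$
The maps $\pi_j$ do not depend on this batch. By Chernoff's inequality, the last two bounds therefore hold for $\|\cdot\|_\mu$ as well, with high probability.

**Step 3: Scores.** For each region with $\beta>0$ and each scale, run Lemma 3 on $C\Lambda$ batches. If its first alternative applies to any region and scale, outcome 1 holds with high probability. We may therefore assume (2) for all of them.

**Step 4: Estimates.** Estimate each term of (5) by Lemma 2. The first term has mean squared error $\lesssim N^{-1/D}/n\le\varepsilon_\star^2$. For an increment in one region, the mean squared error is
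$$\lesssim\frac{m^{1-1/D}k}{N^2}+E,\qquad E=\frac mn\min\{m^{-1/D},\beta\}\,\|\theta\|^2.$$
The first summand is at most $\varepsilon_\star^2$, because $m\le N$. To bound $E$, put $\lambda=\Delta/\varepsilon_\star\ge1$.

If $m\ge\rho^{-D}/\lambda$, use $\|\theta\|^2\le s\lesssim1/m$ to get
$$E\lesssim m^{-1/D}/n\le\lambda\rho/n=\Delta\varepsilon_\star.$$

If $m<\rho^{-D}/\lambda$, the definition of $\rho$ gives both $m\le n^2/\lambda$ and $m\le n\sqrt{\rho N}$. By (2),
$$E\lesssim\frac{m\Delta^2}{n^2}+\Delta\left(\frac1n+\frac{m\sqrt k}{nN}\right)+\left(\frac1{mn}+\frac{mk}{nN^2}\right).$$
The first term is at most $\Delta\varepsilon_\star$, and the second is at most $2\Delta\varepsilon_\star$. The third is $\lesssim n^{-2}\le\Delta\varepsilon_\star$, because $n_0\le m\le N$.

Thus every piece has mean squared error $\lesssim\Delta\varepsilon_\star$. For each piece and each $f$, take the median over $C\Lambda$ batches, using the same sketches for all $f$. Let $\hat\Gamma(f)$ be the sum of these $O(\Lambda^2)$ medians. Outcome 2 then holds with high probability. ∎

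### A.5 Proof of Part (a)

**Step 1: A finite class.** Use $\lfloor n/10\rfloor k$ unlabeled instances, and keep one hypothesis for each labeling of them. Call this class $\mathcal F_0$. Sauer's lemma gives $\log|\mathcal F_0|\le\Lambda$. By Fact 2, with high probability its best member $f^\star$ satisfies $\mathcal L(f^\star)\le L^\star+C\Lambda/N$.

**Step 2: Elimination.** Put $\Delta_0=\Lambda^{C_1}(N^{-1/2}+\varepsilon_\star)$ for a large constant $C_1$. We may assume $\Delta_0\le2$. Start with $V=\mathcal F_0$, and run one phase for each $\Delta=2,1,\frac12,\ldots$ with $\Delta\ge\Delta_0$.

In a phase, apply Lemma 4 to $V$, then to $V\setminus V'$, and so on. After $O(\Lambda)$ calls, every $f\in V$ has a map $\pi$ and a number $\hat\Gamma(f)$. Record all scores.

For each $\pi$, measure its fibers by Lemma 1, using one batch per region. By Hoeffding's inequality, this estimates every $R(f\circ\pi)$ with error $\lesssim N^{-1/2}$. Add $\hat\Gamma(f)$ to obtain $\hat R(f)$. Keep those $f$ whose estimate is within $\Delta/4$ of the maximum. The bags in a phase depend on labels only through its initial set $V$, so each phase takes one round.

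Call a score *winning* if $R(h)\ge R(f^\star)+\Delta_0$. We claim that until a winning score is recorded, each phase starts with $f^\star\in V$ and
$$R(f)\ge R(f^\star)-\Delta\quad\text{for all }f\in V.$$
This is true initially. When it holds, the average of every nonempty subset of $V$ satisfies the same inequality, so outcome 1 of Lemma 4 produces a winning score. If outcome 1 never occurs, all estimates have error $\lesssim\sqrt{\Delta\varepsilon_\star}+N^{-1/2}$. This error is at most $\Delta/8$ when $C_1$ is large. Then $f^\star$ survives, and every survivor is within $\Delta/2$ of it, which proves the claim.

Let $f_1$ maximize $\hat R$ in the last phase. Either a winning score was recorded, or $R(f_1)\ge R(f^\star)-\Delta_0$.

**Step 3: Validation.** For a score $h$, let $h_z=\mathrm{sign}(h-z)$. Averaging $h_z$ over uniform $z\in[-1,1]$ gives $h$, so some $z$ has $R(h_z)\ge R(h)$.

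For each recorded score, sort a new batch by $h$ and cut it into consecutive bags. Each $h_z$ is constant on all but at most one bag. Its empirical correlation is therefore known to within $2/n_0$. These classifiers form a class of VC dimension at most one, so Fact 2 gives estimates of all $R(h_z)$ with error $\lesssim N^{-1/2}+1/n$. This error is at most $\Delta_0/8$. Estimate $R(f_1)$ in the same way.

**Putting it together.** Let $f_2$ be the thresholded score with the largest estimate. Return $f_2$ if its estimate exceeds that of $f_1$ by at least $\Delta_0/2$, and return $f_1$ otherwise. The output is never worse than $f_1$. If a winning score was recorded, the output is $f_2$ and $R(f_2)\ge R(f^\star)$. This proves (a). ∎

### A.6 Proof of Part (b)

It suffices to improve the estimates in the last phase. On the instances of Step 1, take a maximal $\Lambda^{-2}$-separated set $\mathcal G\subseteq\mathcal F_0$ in empirical disagreement. By Facts 1 and 2, $|\mathcal G|\le(C\Lambda^2)^d$, and each $f\in\mathcal F_0$ has a known $\tilde f\in\mathcal G$ with
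$$\|f-\tilde f\|_\mu^2\le C(\Lambda^{-2}+\Lambda/N).$$
By Sauer's lemma for the dual class, $\mathcal G$ cuts $\mathcal X$ into at most $K=\Lambda^{CdD}$ atoms.

Run the preceding rule with $n_0=\lfloor n/(CK\Lambda^5)\rfloor$. Its analysis is unchanged if $\lesssim$, $\Delta_0$ and the lower bound on $n$ use powers of $K\Lambda$ in place of powers of $\Lambda$. Let $\tilde O$ hide such powers. In the last phase, estimate the three terms of
$$R(f)=R(\tilde f)+R(f\circ\pi-\tilde f)+R(f-f\circ\pi)$$
as follows.

- **First term.** Measure the atoms of $\mathcal G$ on $\Theta(N)$ new examples by Lemma 1. The padding error is at most $C\sqrt{\Lambda kK}/N\le CN^{-1/2}$. By Fact 2, the sampling error is at most $C\sqrt{(d+\log(1/\delta))/N}$ with probability at least $1-\delta/2$.

- **Second term.** For each of the $O(\Lambda)$ maps $\pi$, intersect its fibers with these atoms. Measure the resulting $O(n/\Lambda^4)$ sets on $\Theta(N/\Lambda)$ new examples. The padding error is $O(N^{-1/2})$. Since $\|f\circ\pi-\tilde f\|_\mu^2\le C\Lambda^{-2}+\tilde O(n^{-1/D})$, Bernstein's inequality bounds the sampling error by $CN^{-1/2}+\tilde O(\sqrt{n^{-1/D}/N})$. Finally, $n^{-1/D}/N\le N^{-1/D}/n\le\varepsilon_\star^2$.

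- **Third term.** Unless a winning score was recorded, $\hat\Gamma(f)$ has error $\tilde O(\sqrt{\Delta_0\varepsilon_\star})$. By AM–GM, this is at most $N^{-1/2}+\tilde O(\varepsilon_\star)$.

Let $f_1$ maximize the sum of these estimates, and validate as before. This proves (b). ∎

## B Proofs for Section 3

Put $\ell=\log N$. Concentrate the marginal on a point where two hypotheses disagree, and give its label mean $\pm c/\sqrt N$. The standard two-point argument yields excess risk $\Omega(N^{-1/2})$ with probability at least $1/4$, even if all labels are revealed. This supplies the first term of Theorem 2. It also proves both theorems when $N$ is bounded or $k<2\ell^4$.

From now on, $k\ge2\ell^4$. Asymptotics are for $N\to\infty$ with $D$ fixed, uniformly in $k$.

We draw the data distribution from a prior and condition on the learner's randomness. Splitting a bag only reveals more, so we may assume that all bag sizes lie in $[k,2k)$. Given the instances, the transcript $T$ then has at most $(2k)^n\le e^{2n\ell}$ possible values.

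### B.1 Hiding a Signal from Adaptive Bags

Assign each example $j$ a fixed site $c(j)\in[M]$ and sign $\varsigma_j$. Assume that $\log M=O(\ell)$ and that each site has at most $k$ examples. Given $\eta\in\mathbb R^M$, labels are independent with means $\varsigma_j\eta_{c(j)}$, clipped to $[-1,1]$.

Let $g\sim\mathcal N(0,I_M)$ and $0\le\tau_0\le1/10$. Let $u$ be an independent random vector with
$$\|u\|_\infty\le1/10,\qquad\mathbb Euu^\top\preceq\kappa I,\qquad n\kappa\le\ell^{-5}.$$
In the *null* model, $\eta=\tau_0\mathbf 1+g/\ell$. In the *planted* model, $\eta=\tau_0\mathbf 1+g/\ell+u$.

Each queried bag $B$ defines a vector $\sum_{j\in B}\varsigma_je_{c(j)}$. Let $\Pi$ be the orthogonal projection onto the span of these vectors, and put $v=(I-\Pi)u$. The projection is determined by $T$ and has rank at most $n$.

**Lemma 5.** *The planted law of $(u,T,\eta)$ and the null law of $(u,T,\eta+v)$ are at total variation distance $o(1)$.*

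*Proof.* For fixed $u$ and $T$, translation by $v$ preserves Lebesgue measure. At $(u,T,\eta+v)$, the log ratio of the first density to the second is therefore
$$\ell\langle\Pi g,u\rangle-\frac{\ell^2}2\|\Pi u\|^2+\log\frac{\mathbb P(T\mid\eta+v)}{\mathbb P(T\mid\eta)}.\tag{6}$$
It suffices to show that (6) tends to zero in null probability. Under the null, $u$ is independent of $(g,T)$.

Call $(T,\eta)$ *typical* if $\|g/\ell\|_\infty\le1/10$ and each bag's label sum is within $\ell\sqrt k$ of its mean given $\eta$. Each bag consists of unused examples, so Gaussian tails and Hoeffding's inequality show that this has probability $1-o(1)$. A chi-square tail bound and a union bound over transcripts also give $\|\Pi g\|^2=O(n\ell)$ with probability $1-o(1)$. Fix such a pair, and take expectations over $u$.

The first term of (6) has second moment $O(\kappa n\ell^3)=o(1)$. Since $\mathbb E\|\Pi u\|^2\le n\kappa$, the second term is $o_{\mathbb P}(1)$, and $\|v\|_\infty\le1/10+o_{\mathbb P}(1)$.

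The likelihood in the third term is a product over bags. Moving from $\eta$ to $\eta+v$ changes the Bernoulli parameters by $\varsigma_jv_{c(j)}/2$, and these changes sum to zero in each bag. With probability $1-o(1)$, Lemma 6 in Appendix C therefore applies along the whole segment. By Taylor's theorem, the third term equals
$$\sum_j\gamma_jv_{c(j)}+O(\ell^4/k)\sum_jv_{c(j)}^2.$$
Here $\gamma_j=O(\ell^2/k)$ depends only on $(T,\eta)$. We obtained this bound by subtracting a constant from the gradient in each bag, which the zero-sum property permits.

Put $\Gamma_i=\sum_{c(j)=i}\gamma_j$. Each site has at most $k$ examples, so $\|\Gamma\|^2=O(n\ell^4)$. The linear term is $\langle\Gamma,v\rangle$, with second moment at most $\kappa\|\Gamma\|^2=o(1)$. Finally, $\mathbb Ev_i^2\le\kappa$, so the bound on the remainder has mean $O(\ell^4n\kappa)=o(1)$. ∎

### B.2 Construction

Let $q$ be a prime, chosen below, with $q\to\infty$ and $q\le2n\ell^4$. Put
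$$M=q^D,\qquad\tau=\ell^{-4}\sqrt{q/n}=o(1),\qquad G=\tau M/q.$$
We give two constructions with uniformly distributed sites. In each, every classifier $h$ has a vector $b^h\in[-1,1]^M$, and the following properties hold.

- **(P1)** When $\|\eta\|_\infty\le1$, we have $R(h)-R(h')=c_0\langle b^h-b^{h'},\eta\rangle/M$ with $c_0\in\{1,2\}$. Also, $\langle b^h,\tau_0\mathbf 1\rangle\le0$.
- **(P2)** Members of $\mathcal F$ give $M^{O(1)}$ distinct vectors, each with $\|b^f\|^2\le M/q$.
- **(P3)** We have $\|u\|_\infty=O(\tau)$ and $\mathbb Euu^\top\preceq\kappa I$, where $\kappa=O(\tau^2/q)=O(\ell^{-8}/n)$.
- **(P4)** With probability $1-o(1)$, some $f\in\mathcal F$ has $\langle b^f,\tau_0\mathbf 1+u\rangle\ge G/4$.

**Finite-field hyperplanes.** Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^D$ over all primes. For each affine hyperplane $H$ in one of them, include the classifier that equals $-1$ exactly on $H$.

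If $D+1$ hyperplanes share a point, their normals are linearly dependent, so one contains the intersection of the others. They cannot realize every sign pattern. Hence the dual VC dimension is at most $D$.

Take the uniform marginal on $\mathbb F_q^D$, with each point a site and all signs positive. For a uniformly random hyperplane $H$, set
$$b^h=-\mathbf 1_{\{h=-1\}},\qquad\tau_0=\tau,\qquad u=-4\tau(\mathbf 1_H-1/q).$$
Properties (P1) and (P2) are immediate. The classifier of $H$ has $\langle b^f,\tau\mathbf 1+u\rangle=(3-4/q)G\ge G$, giving (P4).

The covariance matrix of $\mathbf 1_H$ has equal off-diagonal entries, zero row sums, and diagonal entries $(1-1/q)/q$. Its norm is $\frac M{M-1}(1-1/q)/q\le1/q$, giving (P3).

**Halfspaces.** The sites are $x\in\{1,\ldots,q\}^D$. Put $r=1/2-1/q$. The marginal is uniform on the points $x+\varsigma re_1$, for $\varsigma=\pm1$, and the label mean there is $\varsigma\eta_x$. Set $\tau_0=0$ and
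$$b^h_x=\tfrac12\big(h(x+re_1)-h(x-re_1)\big).$$
This gives (P1). A halfspace has at most one nonzero coordinate on each of the $M/q$ grid lines parallel to $e_1$. Together with Sauer's lemma, this gives (P2).

Draw $w$ uniformly from $[0,1/(2D)]^{D-1}$ and $t$ uniformly from $[q/2,q]$, independently. Define
$$z(x)=\langle(1,w),x\rangle-t,\qquad u_x=\tau\int_1^2\cos(\xi z(x))\,d\xi.$$
For $f=\mathrm{sign}(z)$, almost surely $b^f_x=\mathbf 1\{|z(x)|<r\}$. At sites with $b^f_x=1$, we have $u_x\ge\tau\cos1\ge\tau/2$. Given $w$, the zero of $z$ on each grid line is uniform on a subinterval of $[0,q]$ of length $q/2$. The line therefore contains such a site with probability $1-O(1/q)$. Markov's inequality gives (P4).

For (P3), take any real vector $b$ and put $\hat b(\omega)=\sum_xb_xe^{\mathrm i\langle\omega,x\rangle}$. Then
$$\langle b,u\rangle=\tau\,\mathrm{Re}\int_1^2\hat b(\xi,\xi w)e^{-\mathrm i\xi t}\,d\xi.$$
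Plancherel's theorem in $t$ gives
$$\mathbb E\langle b,u\rangle^2\le O(\tau^2/q)\,\mathbb E_w\int_1^2|\hat b(\xi,\xi w)|^2\,d\xi.$$
The map $(\xi,w)\mapsto(\xi,\xi w)$ is injective, has Jacobian at least one, and takes values in $[-\pi,\pi]^D$. By Parseval's identity, the right side is $O(\tau^2/q)\|b\|^2$.

### B.3 Reduction to the Null Model

The law of the instances does not depend on $\eta$. With probability $1-o(1)$, every site receives at most $\ell\max\{1,N/M\}$ examples. Condition on instances with this property.

Suppose that $M\ge n\ell^8$. Then each site has at most $k$ examples, and $G\ge\sqrt{M/q}$. By (P2) and a Gaussian union bound,
$$\max_{f\in\mathcal F}|\langle b^f,g/\ell\rangle|=O_{\mathbb P}\left(\sqrt{M/(q\ell)}\right)=o_{\mathbb P}(G).\tag{7}$$
It now suffices to prove that, in the null model,
$$\langle b^{\hat f},\eta\rangle\le o_{\mathbb P}(G).\tag{8}$$

To see this, note that $u$ and $T$ are independent under the null. Hence $\mathbb E\langle b^{\hat f},v\rangle^2\le\kappa M=o(G^2)$, and Lemma 5 transfers (8) to the planted model. There, (P4) and (7) give some $f\in\mathcal F$ with $\langle b^f,\eta\rangle\ge G/4-o_{\mathbb P}(G)$. By (P1), with probability $1-o(1)$,
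$$\mathcal L(\hat f)-L^\star\ge\frac G{16M}=\frac1{16\ell^4\sqrt{qn}}.\tag{9}$$
Averaging over the prior gives a fixed distribution with this property.

### B.4 Proof of Theorem 3

Use halfspaces, and let $q$ be the least prime with $q^D\ge n\ell^8$. Bertrand's postulate gives $q\le2n^{1/D}\ell^4$. For a proper rule, (7) implies (8). The theorem follows from (9). ∎

### B.5 Proof of Theorem 2

Use finite-field hyperplanes. Let $q$ be the least prime that is at least
$$\min\left\{N^{1/D},\ (n^2\ell^8)^{1/D},\ (n^2N\ell^{16})^{1/(2D+1)}\right\}.$$
Then $q\to\infty$ and $q\le2\ell^4/\rho\le2n\ell^4$. The right side of (9) is therefore $\Omega(\varepsilon_\star/\ell^6)$. At least one of the following cases applies.

**Case 1: $M\ge N$.** Use $\eta=\tau_0\mathbf 1+u$, with no Gaussian background. To analyze the transcript, add an independent $\mathcal N(0,\ell^{-2})$ variable to the mean of each example. These variables integrate out, apart from clipping, which changes the law of the labels by at most $Ne^{-\Omega(\ell^2)}=o(1)$ in total variation.

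Apply Lemma 5 with each example as its own site. Each original site occurs at most $\ell$ times, so $\kappa$ grows by at most a factor $\ell$, and the hypotheses still hold. Thus the law of $(u,T)$ is within $o(1)$ of a law under which $u$ and $T$ are independent. It follows that
$$\langle b^{\hat f},u\rangle=O_{\mathbb P}(\sqrt{\kappa M})=o_{\mathbb P}(G).$$
Now (P1) and (P4) give (9) directly.

This case uses only (P1)–(P4), and it applies whenever $k\le N^{(D-1)/(2D)}$. It therefore also proves the claim for halfspaces.

**Case 2: $M\ge n^2\ell^8$.** Let $S$ be the set of sites where $\hat f=-1$, which is determined by $T$. A union bound over transcripts gives $-\langle\mathbf 1_S,g\rangle\le\sqrt{6n\ell|S|}$ with probability $1-o(1)$. In the null model, this implies
$$\langle b^{\hat f},\eta\rangle\le\sqrt{6n|S|/\ell}-\tau|S|\le\frac{3n}{2\ell\tau}=\frac{3n^2\ell^7}{2M}\,G=o(G),$$
which is (8).

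**Case 3: $M<N$ and $M\sqrt q\ge n\sqrt N\ell^8$.** Since $q\le2n\ell^4$ and $k\ge2\ell^4$, we have $M\ge n\ell^8$. So again it suffices to prove (8). Put $\lambda=k^{-1/2}$ and $\omega=N/(M\sqrt k)$. The assumptions give
$$\lambda\le\omega\le\tau/\ell^4,\qquad\lambda G\ge n\ell^4/q\ge1/2.$$

Let $\mathcal E$ be the null event that $(T,\eta)$ is typical and $\langle b^{\hat f},\eta\rangle\ge G/\ell$. With $S$ as in Case 2, the map
$$(T,\eta)\mapsto(T,\eta+\lambda\mathbf 1_S)$$
is injective and preserves the product of counting and Lebesgue measure. We show that it greatly increases the null density on $\mathcal E$.

The log Gaussian density increases by
$$\lambda\ell^2\left(\langle b^{\hat f},\eta\rangle+\tau|S|-\lambda|S|/2\right).$$
Each bag's expected label sum moves by at most $2\sqrt k$, so Lemma 6 applies along the shift. At most $|S|\ell N/M$ examples are affected. The log likelihood of $T$ therefore decreases by at most $O(\lambda\ell^2\omega|S|)$.

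Because $\lambda,\omega=o(\tau)$, the net increase on $\mathcal E$ is at least $\lambda\ell G\ge\ell/2$. The image of $\mathcal E$ has probability at most one, so $\mathbb P(\mathcal E)\le e^{-\ell/2}$. This proves (8). ∎

## C Technical Lemmas

**Fact 1 (Haussler, 1995).** *In a binary class of VC dimension at most $D$, a set that is $\gamma$-separated in disagreement probability, for $0<\gamma\le1$, has at most $e(D+1)(2e/\gamma)^D$ members.*

For $D\ge2$, this is at most $(17/\gamma)^D$. Applying it to the dual class and taking maximal separated sets gives the nets in Lemma 4. For radius at least one, a single point suffices.

**Fact 2 (VC bounds; see Boucheron et al., 2005).** *For a class of VC dimension $d$ and $m$ i.i.d. examples, each of the following holds with probability at least $1-\delta$:*

1. *Every empirical risk is within $C\sqrt{(d+\log(1/\delta))/m}$ of its mean.*
2. *Every pair of hypotheses satisfies $\mathbb P[f\ne f']\le2\hat{\mathbb P}[f\ne f']+C(d\log(2m)+\log(1/\delta))/m$.*

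**Lemma 6 (Likelihood of a Bag).** *Let $\ell\to\infty$, $k\ge2\ell^4$ and $k\le m<2k$. Let $P(z)$ be the probability that independent Bernoulli variables with parameters $p\in[1/4,3/4]^m$ sum to $z$. Fix an integer $z$ with $|z-\sum_jp_j|\le\ell\sqrt k$, and regard $\phi=\log P(z)$ as a function of $p$. Then*
$$|\partial_j\phi|=O(\ell/\sqrt k),\qquad|\partial_i\phi-\partial_j\phi|=O(\ell^2/k).$$
*Moreover, whenever $\sum_jv_j=0$, we have $|v^\top\nabla^2\phi\,v|=O(\ell^4\|v\|^2/k)$.*

*Proof.* Let $P_I$ be the mass function after deleting the variables in $I$, where $|I|\le2$. Write $\mathsf dP(z)=P(z)-P(z-1)$.

Exponentially tilt $P_I$ so that its mean is $z$. The tilt parameter is $\lambda=O(\ell/\sqrt k)=o(1)$, so the tilted law $\tilde P$ has Bernoulli parameters in $[1/8,7/8]$. Its characteristic function satisfies $|\varphi(t)|\le e^{-ckt^2}$ on $[-\pi,\pi]$, and the local central limit theorem gives $\tilde P(z)=\Omega(k^{-1/2})$. By Fourier inversion, for $r\le4$,
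$$\frac{\mathsf d^rP_I(z)}{P_I(z)}=\frac1{2\pi\tilde P(z)}\int_{-\pi}^\pi(1-e^{\lambda+\mathrm it})^r\varphi(t)e^{-\mathrm itz}\,dt=O\left((\ell/\sqrt k)^r\right).\tag{10}$$

Restoring variable $j$ applies the operator $1-p_j\mathsf d$. So (10) gives $P_I(z)=(1+o(1))P(z)$. The same identity gives
$$\partial_jP=-\mathsf dP_j,\qquad\partial_iP-\partial_jP=(p_j-p_i)\mathsf d^2P_{ij}.$$
Together with (10), these prove the first two bounds.

Next, $\partial_j^2P=0$, and for $i\ne j$,
$$\partial_i\partial_jP=\mathsf d^2P_{ij},\qquad P_{ij}=P_i+P_j-P+p_ip_j\mathsf d^2P_{ij}.$$
Using $\sum_jv_j=0$, we obtain
$$v^\top\nabla^2P\,v=-\sum_iv_i^2\,\mathsf d^2(2P_i-P)+\sum_{i\ne j}v_iv_jp_ip_j\,\mathsf d^4P_{ij}.$$
By (10) and $\|v\|_1^2\le2k\|v\|^2$, this is $O(\ell^4\|v\|^2/k)\,P(z)$. The bound on $\partial_i\phi-\partial_j\phi$ likewise gives $\langle v,\nabla\phi\rangle^2=O(\ell^4\|v\|^2/k)$. The last claim follows from $\nabla^2\phi=\nabla^2P/P-\nabla\phi\nabla\phi^\top$. ∎
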